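# Hardness of Learning Halfspaces with Massart Noise from Noisy Parities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the hardness of learning halfspaces with Massart noise does not depend on lattices. Assume that Learning Parity with Noise (LPN), at some constant noise rate, requires time $2^{n^{1-o(1)}}$. Then no polynomial-time learner for halfspaces in $N$ dimensions with Massart noise $\eta$ achieves error $\eta-1/\log N$. This holds even if the examples are Boolean, the target is a majority of literals, and the optimal error is at most $2^{-\log^{1-\zeta}N}$ for a constant $\zeta>0$. Since error $\eta+\epsilon$ is efficiently achievable, the threshold is exact.

The lower bound of Diakonikolas, Kane, Manurangsi and Ren is $\Omega(\eta)$ and assumes hardness of Learning with Errors. It mixes discrete Gaussians of continuously varying spacing, an operation with no evident analogue over $\mathbb F_2$. In our construction, each example is instead a batch of LPN ciphertexts whose plaintext tests whether a low-degree polynomial can decrypt that same batch.

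## 1 Introduction

### 1.1 Background and Motivation

A halfspace is a function $f(\mathbf x)=\mathrm{sign}(\langle\mathbf w,\mathbf x\rangle-t)$. On $\{\pm1\}^N$, we call it a *majority of literals* if $\mathbf w\in\{0,\pm1\}^N$ and $t=0$.

**Definition 1.1 (Massart Noise).** Let $\eta<1/2$. A distribution on labeled examples $(\mathbf x,y)$ is *$\eta$-Massart for $f$* if $\Pr[y\ne f(\mathbf x)\mid\mathbf x]\le\eta$ at every $\mathbf x$. We write $\mathrm{OPT}=\Pr[y\neq f(\mathbf x)]$.

Massart halfspaces can be learned to error $\eta+\epsilon$ in polynomial time [DGT19]. Under subexponential hardness of Learning with Errors (LWE), [DKMR22] showed that error $\Omega(\eta)$ is unavoidable even when $\mathrm{OPT}\ll\eta$. They present this as the Massart counterpart of Daniely's lower bound for agnostic learning [Dan16].

The two results start from different places. Daniely uses noisy parities. A parity agrees with a low-degree polynomial except when a certain sum of signs is unusually large, and the agnostic model can charge these rare inputs to the noise. The Massart model cannot, because the polynomial is *systematically* wrong there. The labels of the rare inputs must be made ambiguous, by a reduction that cannot tell which inputs are rare. In [DKMR22], the ambiguity comes from randomly rescaling a hidden one-dimensional lattice. This blurs its distant points and leaves the central ones distinct.

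**Question 1.2.** *Is this geometry necessary? Or are noisy parities alone enough to make Massart halfspaces hard when $\mathrm{OPT}\ll\eta$?*

We show that noisy parities are enough, and that they give the optimal constant.

### 1.2 Our Results

The LPN problem is to distinguish samples $(a,\langle a,s\rangle+e)$ from uniform ones, where $a,s\in\mathbb F_2^n$ and $e$ is a biased bit. At constant noise rate, the best running time we know of is $2^{O(n/\log n)}$ [BKW03].

**Theorem 1.3 (Informal Main Theorem).** *Assume that LPN at some constant noise rate requires time $2^{n^{1-o(1)}}$. Fix $\eta\in(0,1/2)$ and $\zeta\in(0,1)$. No polynomial-time algorithm learns majorities of literals on $\{\pm1\}^N$ with Massart noise $\eta$ to error $\eta-1/\log N$, even if $\mathrm{OPT}\le2^{-\log^{1-\zeta}N}$.*

*If LPN requires time $2^{n/\mathrm{polylog}\,n}$, the same holds with $\mathrm{OPT}\le N^{-1/(\log\log N)^{O(1)}}$.*

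The learner may output any efficiently evaluable hypothesis. Theorem B.2 is the formal statement. Whether $\Omega(\eta)$ can be improved to $\eta$ was left open in [DKMR22], and Theorem 1.3 settles this under LPN.

A simpler version of the construction gives up the threshold $\eta$. In exchange, it works with less hardness or with very few LPN samples.

**Theorem 1.4 (Relative Error).** *Fix $\eta,\nu\in(0,1/2)$ and $C\ge1$. Suppose that halfspaces on $\{\pm1\}^N$ with Massart noise $\eta$ can be learned to error $\alpha\cdot\mathrm{OPT}+\epsilon$ in time $(N/\epsilon)^C$.*

1. *If $\alpha\le\log N$, then LPN with noise rate $\nu$ can be solved in time $2^{O(\sqrt n\log^{3/2}n)}$.*
2. *Let $K_0\le K\le n$. If $\alpha\le N^{1/\log K}$, then LPN with noise rate $\nu$ can be solved from only $Kn$ samples in time $2^{O(Cn\log\log K/\sqrt{\log K})}$. Here $K_0$ and the implied constant depend only on $\nu$.*

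Part 2 concerns random linear codes of rate $1/K$. For $K=n$, it would improve Lyubashevsky's running time $2^{O(n/\log\log n)}$ [Lyu05], the best we know of. If such codes require time $2^{n/(\log K)^{0.49}}$ for all large constants $K$, then no polynomial-time Massart learner has approximation ratio $N^{o(1)}$.

### 1.3 Brief Technical Overview

An LPN sample can be turned into a noisy encryption of any chosen parity of the secret, without knowledge of the secret. Each of our examples is a batch of $r$ such ciphertexts. A low-degree polynomial, with coefficients depending on $s$, decrypts the batch unless one of $r$ sums $t_1,\dots,t_r$ is unusually large. We call such a batch *atypical*.

The Massart condition must hold for an observer who knows $s$ and reads the whole plaintext. We arrange that this observer learns essentially one number $\omega$. Up to small corrections,
$$\omega=-Uq\ \text{ for label }+1,\qquad\omega=\theta-Uq\ \text{ for label }-1 .$$
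Here $U$ is a hidden random multiplier. The statistic $q\ge0$ is usually small, and it is large on atypical batches. When $q$ is small, the sign of $\omega$ gives the label. When $q$ is large, the shift $\theta$ is lost in the spread of $Uq$, and the two labels give nearly the same distribution.

The difficulty is that the construction refers to itself. The statistic must inspect all $r$ ciphertexts, and its encoding must fit inside those same ciphertexts. So the encoding must be shorter than the list of things it checks. We place the ciphertexts in a $g\times g$ array of groups and test the array with two random sign vectors. The cost of this test grows like $g$, while the number of groups grows like $g^2$.

### 1.4 Prior and Related Work

The closest work is [DKMR22], whose use of monomial features we follow. Statistical Query lower bounds appear in [CKMY20, DK22, NT22], and [NT22] obtains the threshold $\eta$ in that model. Our multiplier $U$ plays the role of the random spacing in [DK22, NT22]. For low-weight halfspaces on the cube, [DKRS22] proves Statistical Query hardness of reaching error $1/\mathrm{polylog}\,N$. For agnostic learning, see [KKMS08] (from LPN), [Dan16] (from random XOR formulas) and [Tie23] (from lattices).

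Several of our tools are known:

- Approximating parity by interpolation goes back to [ABFR94] and is central in [Dan16].
- Key-dependent encryption from LPN is due to [ACPS09]. It was combined with randomized encodings [IK00] in [App11].
- Our multiplication step is Beaver's [Bea91]. Square-root savings from a matrix arrangement are familiar from conditional disclosure of secrets [GKW15].
- The sample amplification in Theorem 1.4 is from [Lyu05].

Our contribution is the test that covers its own encoding, together with the pointwise likelihood bounds that the Massart condition requires.

**Organization.** Section 2 states the assumption, Section 3 gives the reduction, and Section 4 lists open questions. Appendices A and B contain the remaining proofs.

## 2 Preliminaries

**Notation and Basic Definitions.** Logarithms are base 2, and $n$ is sufficiently large throughout. For $s\in\mathbb F_2^n$, put $\sigma_i=(-1)^{s_i}$ and $\sigma_T=\prod_{i\in T}\sigma_i$. The *norm* of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

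If $t$ is a sum of at most $n$ independent uniform signs, then
$$\Pr[|t|>d]\le2e^{-d^2/2n},\qquad \mathbf E\,t^{2p}\le(2p-1)!!\,n^p\le(pn)^p.\tag{1}$$
We also use Bernstein's inequality. A sum of independent centered variables, each bounded by $B$ and with total variance $V$, exceeds $\tau$ in absolute value with probability at most $2\exp(-\tau^2/(2V+2B\tau/3))$. We ignore the error of simulating random choices by fair coins, which can be made $2^{-3n}$ per example.

**Problem Definitions.** In LPN with noise rate $\nu$, or *bias* $1-2\nu$, we receive independent samples $(a,b)\in\mathbb F_2^n\times\mathbb F_2$ with $a$ uniform.

- **Alternative hypothesis:** $b=\langle a,s\rangle+e$, where $s$ is uniform and shared by all samples, and $e\sim\mathrm{Bernoulli}(\nu)$.
- **Null hypothesis:** $b$ is uniform and independent of $a$.

An algorithm *solves* LPN if its distinguishing advantage is at least $1/2$ for all large $n$. A *time-$T$ learner* succeeds with probability at least $2/3$, and both it and its hypothesis run in time $T$.

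**Assumption 2.1.** There is a constant $\nu\in(0,1/2)$ such that, for every $\beta<1$, LPN with noise rate $\nu$ cannot be solved in time $2^{n^\beta}$. The *strong form* excludes time $2^{n/\log^cn}$ for some constant $c>0$.

## 3 Reduction from LPN to Learning Massart Halfspaces

The full construction uses the following parameters.

**Condition 3.1.** We have $\rho\ge1/n$, and $d$ is an even integer with $n^{0.9}\le d\le n/4$. Moreover,
$$p=20\lceil\log n\rceil,\qquad g=n^{0.3p},\qquad H=n^{0.75p},\qquad r=g^2H=n^{1.35p}.$$

**Theorem 3.2.** *Assume Condition 3.1 and let $\eta\in(0,1/2)$. There are $\pi\in[\eta-4/n,\eta]$, an integer $N$ with $d\le\log N=O(d\log^3n)$, and a $\mathrm{poly}(N)$-time randomized map from $r$ LPN samples to one example in $\{\pm1\}^N\times\{\pm1\}$, such that:*

1. *Under the null hypothesis, $y$ is independent of $\mathbf x$ and $\Pr[y=-1]=\pi$.*
2. *For every secret $s$ and bias at least $\rho$, the output is within total variation distance $2e^{-n}$ of a distribution that is $\eta$-Massart for a majority of literals and has $\mathrm{OPT}\le e^{-d^2/10n}$.*

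Section 3.1 reduces the theorem to the design of a plaintext distribution. Section 3.2 gives a simple design, and Section 3.3 gives the full one.

### 3.1 Basic Encryption Procedure

Until Section 3.3, we assume only that $\rho>0$, $1\le p\le d$ and $2\le d\le n/4$. Let $R=\lceil8n^3/\rho^2\rceil$.

The plaintext consists of integers $W_0,\dots,W_L$, called *shares*, of $k=O(p\log n)$ bits each. Share $i$ comes with a fixed set $T_i\subseteq[n]$ of size at most $p$, and $T_0=\emptyset$. We require
$$(L+1)kR\le r\le2^n.\tag{2}$$
Give each bit of each share its own block of $R$ indices in $[r]$. Put $S_c=T_i$ if index $c$ belongs to share $i$, and $S_c=\emptyset$ if $c$ is unused.

Let $\xi$ range over the matrices in $\{0,\pm1\}^{r\times n}$ whose row $\xi_c$ vanishes exactly on $S_c$. Define
$$t_c=\langle\xi_c,\sigma\rangle .$$
We call $\xi$ *typical* for $s$ if $|t_c|\le d$ for every $c$.

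**Definition 3.3 (Dealer).** A *dealer* is a $\mathrm{poly}(r)$-time randomized algorithm that receives $\xi$ and a label $y$, but not $s$. It outputs integers $\lambda_i,\mu_i$ with $|\lambda_i|+|\mu_i|<2^{k-1}$. These define the shares
$$W_i=\lambda_i\sigma_{T_i}+\mu_i .$$
The dealer comes with an integer polynomial $\mathrm{Dec}(W,\xi)$ of degree at most $4$ in $W$, degree at most $4p$ in $\xi$, and norm at most $2^k$.

For fixed $(\xi,s)$, let $P$ and $Q$ be the laws of $W$ when $y=+1$ and $y=-1$, respectively. For $\Gamma\geq1$, the dealer is *$(\Gamma,\delta)$-good* if the following hold for every $s$.

- **(a)** If $\xi$ is typical, then $P(\mathrm{Dec}>0)=0$.
- **(b)** For every $\xi$, we have $Q(w)\le\Gamma P(w)$ whenever $\mathrm{Dec}(w,\xi)\le0$.
- **(c)** If $\xi$ is atypical, then either $Q(w)\le\Gamma P(w)$ for all $w$, or $Q(\mathrm{Dec}>0)\le e^{-n}$.
- **(d)** For uniform $\xi$ and $W\sim Q$, we have $\Pr[\xi\text{ is atypical or }\mathrm{Dec}\le0]\le\delta$.

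> **Algorithm 1: From LPN Samples to a Labeled Example**
>
> **Input:** samples $(a_c,b_c)$ for $c\in[r]$, a $(\Gamma,\delta)$-good dealer, and an integer $\ell$.
>
> 1. Set $\xi_{c,i}=(-1)^{a_{c,i}}$ for $i\notin S_c$, and $\xi_{c,i}=0$ for $i\in S_c$.
> 2. Set $y=-1$ with probability $\pi=\eta/\Gamma$, and $y=+1$ otherwise. Run the dealer on $(\xi,y)$.
> 3. Each binary digit of $W_i+2^{k-1}$ is a known function of $\sigma_{T_i}$. It therefore equals $\beta+\beta'\langle\mathbf 1_{T_i},s\rangle$ for known $\beta,\beta'\in\mathbb F_2$. For each $c$ in its block, set $(\tilde a_c,\tilde b_c)=(a_c+\beta'\mathbf 1_{S_c},\,b_c+\beta)$. Leave unused samples unchanged.
> 4. Represent ciphertext $c$ by $n+5$ signs. The first $n+1$ encode $(\tilde a_c,\tilde b_c)$. The other four indicate the residue modulo 4 of the number of ones in $\tilde a_c$ outside $S_c$.
> 5. Let $\Phi$ list, for each $c$, all multilinear monomials of degree at most $4d$ in these signs, including the constant. Output $(\mathbf x,y)$ with $\mathbf x=\Phi^{\otimes\ell}$.

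Step 3 changes no coordinate that the dealer has seen. This is what allows the plaintext to depend on its own ciphertexts.

**Lemma 3.4.** *For some $\ell=O(p^2)$, Algorithm 1 runs in time $\mathrm{poly}(N)$, where the output dimension satisfies $N\ge\max(r,2^d)$ and*
$$\log N=O\big(p^2(\log r+d\log(n/d))\big).$$

1. *Under the null hypothesis, $y$ is independent of $\mathbf x$.*
2. *For every $s$ and bias at least $\rho$, the output is within distance $2e^{-n}$ of a distribution $D^*$ that is $\eta$-Massart for $\mathrm{sign}\,\Psi(\mathbf x)$ and has $\mathrm{OPT}\le\pi\delta$. Here $\Psi$ is a linear form of norm $(rn^d)^{O(p^2)}$, and $|\Psi|\ge1/4$ on the support of $D^*$.*

The proof is in Appendix A.1.

**Masked Dealers.** Both of our dealers hide everything except one number, in the following way. The dealer first draws a *seed* $\gamma$, whose law may depend on $y$. It then produces shares $1,\dots,L$ in at most four rounds.

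In round $j$, each $\lambda_i$ is computed from $\xi$, $\gamma$ and the masks $\mu$ of earlier rounds. It obeys a fixed integer bound $|\lambda_i|\le B_j$. With $\Lambda_j=2nLB_j$, the mask $\mu_i$ is a fresh uniform integer in
$$[-\Lambda_j,\Lambda_j]\ \text{ if }y=-1,\qquad[-\Lambda_j-2B_j,\ \Lambda_j+2B_j]\ \text{ if }y=+1.$$
Finally, the dealer chooses $W_0=\mu_0$ so that, for every $s$,
$$\mathrm{Out}(W,\xi):=W_0+G(W_1,\dots,W_L,\xi)=\omega(\gamma,\xi,s).\tag{3}$$
Here $G$ is a fixed polynomial, and the *output* $\omega$ does not depend on the masks.

**Lemma 3.5.** *Fix $\xi$, $s$ and an integer $z$. Suppose that $\Pr[\omega=z\mid y=-1]\le\Gamma_0\Pr[\omega=z\mid y=+1]$. Then $Q(w)\le e^{1/n}\Gamma_0P(w)$ for every $w$ with $\mathrm{Out}(w,\xi)=z$.*

*Proof.* Let $j(i)$ be the round of share $i$. We may assume that $|w_i|\le\Lambda_{j(i)}+B_{j(i)}$ for all $i\ge1$, since otherwise $Q(w)=0$.

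Fix a seed. The equations $W_i=w_i$ for $i\geq1$ determine the masks round by round, and the resulting masks lie in the wider intervals. Under $y=+1$, these equations therefore hold with probability exactly
$$p_0=\prod_{i=1}^L(2\Lambda_{j(i)}+4B_{j(i)}+1)^{-1}.$$
Under $y=-1$, they hold with probability at most
$$\prod_{i=1}^L(2\Lambda_{j(i)}+1)^{-1}\le\Big(1+\frac1{nL}\Big)^Lp_0\le e^{1/n}p_0.$$
Given the equations, (3) shows that $W_0=w_0$ exactly when $\omega=z$. Averaging over the seed gives $P(w)=p_0\Pr[\omega=z\mid y=+1]$ and $Q(w)\le e^{1/n}p_0\Pr[\omega=z\mid y=-1]$. ∎

### 3.2 Intuition for the Hard Instance

Positive examples should imitate negative ones on atypical batches, and only there. The simplest way to achieve this is to guess why the batch is atypical.

**Lemma 3.6.** *For $p=1$, there is a $(3nr,\ 2re^{-d^2/2n})$-good dealer with $r=O(n^4\log n/\rho^2)$, provided this $r$ is at most $2^n$.*

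*Proof.* Use a masked dealer with one round, $L=n$, $T_i=\{i\}$, $B_1=1$ and $G=\sum_{i\ge1}W_i$.

- If $y=-1$, take all $\lambda_i=0$ and $W_0=-\sum_{i\geq1}\mu_i$. Then $\omega=0$.
- If $y=+1$, draw a uniform $c\in[r]$ and a uniform integer $\tau$ with $d<|\tau|\le n$. Take $\lambda_i=\xi_{c,i}$ and $W_0=-\tau-\sum_{i\geq1}\mu_i$. Then $\omega=t_c-\tau$.

Let $\mathrm{Dec}=1-\mathrm{Out}^2$, $k=O(\log n)$ and $r=(n+1)kR$. Under $Q$, we always have $\mathrm{Dec}=1$. This gives (b), and with (1) it gives (d).

Under $P$, the event $\omega=0$ is impossible for typical $\xi$, which is (a). For atypical $\xi$, it has probability at least $1/(2nr)$. Lemma 3.5 now gives (c). ∎

This dealer suffices for Theorem 1.4. However, it tests only one ciphertext at a time, so negative labels have probability only $\eta/(3nr)$. To reach $\eta$, we test all ciphertexts together.

A first attempt is the statistic $\sum_ct_c^{2p}$. It is a quadratic form in $\sigma^{\otimes p}$, and such a form can be encoded with $O(n^p)$ shares. But a single term of size $d^{2p}$ stands out from the sum only if $r$ is below $(d^2/n)^p$, which leaves too few ciphertexts to carry the shares.

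We therefore sum only within groups, center each group sum, and combine the groups with random signs. The fluctuations then grow like $\sqrt r$ instead of $r$. Taking the signs to have rank one keeps the encoding short.

### 3.3 The Full Hard Instance Construction

From now on, Condition 3.1 is in force.

#### 3.3.1 The Test Statistic

Partition $[r]$ into groups $I_{ab}$ of size $H$, for $a,b\in[g]$. Let $m_c=\mathbf E_\xi\,t_c^{2p}$. This integer depends only on $n$, $p$ and $|S_c|$, so the dealer knows it. Define
$$F_{ab}=\sum_{c\in I_{ab}}\big(t_c^{2p}-m_c\big),\qquad q=\sum_{j=1}^{4n}\big(v_j^{\top}Fu_j\big)^2,\qquad\Theta=d^{2p}/2,$$
where the vectors $u_j,v_j\in\{\pm1\}^g$ are independent and uniform. The statistic $q$ is an integer between $0$ and $\bar q:=4n\,r^2n^{4p}$.

**Lemma 3.7.** *Fix $s$.*

1. *For each atypical $\xi$, we have $q\ge\Theta^2$ with probability at least $1-e^{-n}$.*
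2. *For uniform $\xi$, with probability at least $1-e^{-d^2/10n}$, the matrix $\xi$ is typical and $q\le\Theta^2/(2n)$.*

The proof is in Appendix A.2.

#### 3.3.2 The Output Distribution

Put $\Delta=n\bar q$, $M=2n\Delta$ and $\theta=2\Delta\Theta^2$. The dealer's output will be
$$\omega=\theta\cdot\mathbf 1[y=-1]-E-Uq.\tag{4}$$
Here $E$ is uniform on $\{0,\dots,\Delta-1\}$, and $U$ is drawn independently as follows.

- If $y=-1$, then $U$ is uniform on $\{2\Delta+1,\dots,M\}$.
- If $y=+1$, then $U=0$ with probability $1/n$. Otherwise, $U$ is uniform on $\{1,\dots,M\}$.

The term $E$ hides divisibility by $q$. The case $U=0$ supplies positive examples just below $\omega=0$, where $E$ would otherwise leave too few.

**Lemma 3.8.** *Fix an integer $q\in[0,\bar q]$.*

1. *If $y=+1$, then $\omega\le0$.*
2. *If $y=-1$, then $q\le\Theta^2/(2n)$ implies $\omega>0$, and $q\ge\Theta^2$ implies $\omega<0$.*
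3. *For every integer $z\le0$, we have $\Pr[\omega=z\mid y=-1]\le(1+5/n)\Pr[\omega=z\mid y=+1]$.*

Part 3 holds for every $q$, including the values between the two regimes of Lemma 3.7. So no transition region has to be carved out of the support, as it is in [DKMR22]. The proof is in Appendix A.3.

#### 3.3.3 The Complete Dealer

It remains to encode (4) in fewer than $r$ ciphertexts. Call a quantity *known* if the dealer can compute it without $s$.

**A bilinear gadget.** For $u\in\mathbb Z^g$, let $Y(u)=u\otimes\sigma^{\otimes p}$. If $u$ is known, each of the $gn^p$ entries of $Y(u)$ is a known multiple of $\sigma_T$, for a fixed set $T$ with $|T|\le p$. Let $A$ be the known block matrix whose $(a,b)$ block is
$$\sum_{c\in I_{ab}}\xi_c^{\otimes p}\,(\xi_c^{\otimes p})^{\top}.$$
Then $Y(v)^\top AY(u)=\sum_{a,b}v_au_b\sum_{c\in I_{ab}}t_c^{2p}$. This differs from $v^\top Fu$ by a known integer.

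Given known $v,u\in\mathbb Z^g$, the gadget produces $4gn^p$ shares in two rounds. The first round produces
$$W^{(1)}=Y(v)+\mu^{(1)},\qquad W^{(2)}=Y(u)+\mu^{(2)}.$$
The second produces, for every coordinate $i$,
$$W^{(3)}_i=(A\mu^{(2)})_i\,Y(v)_i+\mu^{(3)}_i,\qquad W^{(4)}_i=(A^\top\mu^{(1)})_i\,Y(u)_i+\mu^{(4)}_i .$$
The *value* of the gadget is
$$\mathcal O=(W^{(1)})^\top AW^{(2)}-\sum_i\big(W_i^{(3)}+W_i^{(4)}\big).$$
The cross terms cancel, so
$$\mathcal O=Y(v)^\top AY(u)+(\mu^{(1)})^\top A\mu^{(2)}-\sum_i\big(\mu_i^{(3)}+\mu_i^{(4)}\big)=v^\top Fu+\kappa,\tag{5}$$
where $\kappa$ is a known integer. As a polynomial, $\mathcal O$ has degree 2 in the shares and degree $2p$ in $\xi$. Its coefficients do not depend on $v$ or $u$.

> **Algorithm 2: The Complete Dealer**
>
> 1. Draw the seed $\gamma=\big((u_j,v_j)_{j\le4n},U,E\big)$. Write $q_j=v_j^\top Fu_j$.
> 2. In rounds 1 and 2, for each $j$, run the gadget on $(v_j,u_j)$ and on $(Uv_j,u_j)$. The values are $\mathcal O_{j1}=q_j+\kappa_{j1}$ and $\mathcal O_{j2}=Uq_j+\kappa_{j2}$.
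> 3. In rounds 3 and 4, for each $j$, run the gadget on $((\kappa_{j2}+U\kappa_{j1})v_j,\ u_j)$. The value is $\mathcal O_{j3}=(\kappa_{j2}+U\kappa_{j1})q_j+\kappa_{j3}$.
> 4. Set $W_0=\theta\cdot\mathbf 1[y=-1]-E+\sum_j(\kappa_{j1}\kappa_{j2}-\kappa_{j3})$.

**Lemma 3.9.** *Algorithm 2 is a $(1+7/n,\ e^{-d^2/10n})$-good dealer, with*
$$\mathrm{Dec}=\mathrm{Out}=W_0-\sum_j(\mathcal O_{j1}\mathcal O_{j2}-\mathcal O_{j3}).$$

*Proof.* By (5), we have $\mathcal O_{j1}\mathcal O_{j2}-\mathcal O_{j3}=Uq_j^2+\kappa_{j1}\kappa_{j2}-\kappa_{j3}$. So (3) holds, with $\omega$ given by (4). The polynomial $\mathrm{Dec}$ has degree 4 in $W$, degree $4p$ in $\xi$, and norm $n^{O(p)}$.

We next check that the shares fit. The seed entries, $\theta$, $L$, the $m_c$, and the entries and dimensions of $A$ are all $n^{O(p)}$. Each of the four rounds increases the magnitudes at most polynomially. We can thus fix bounds $B_1,\dots,B_4=n^{O(p)}$ in turn, valid for both labels. Then $k=O(p\log n)$ suffices, and the running time is $n^{O(p)}=\mathrm{poly}(r)$. Since $L=48n\cdot gn^p$ and $R=O(n^5)$,
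$$(L+1)kR\le n^{1.3p+7}\le n^{1.35p}=r\le 2^n .$$
This is (2).

Property (a) is Lemma 3.8(1). For (b), the vectors $u_j,v_j$ have the same law under both labels. We may therefore average Lemma 3.8(3) over them and apply Lemma 3.5, using $e^{1/n}(1+5/n)\le1+7/n$. The second alternative of (c) follows from Lemmas 3.7(1) and 3.8(2). Property (d) follows from Lemmas 3.7(2) and 3.8(2). ∎

**Putting Everything Together.**

*Proof of Theorem 3.2.* Apply Lemma 3.4 to the dealer of Lemma 3.9. We get $\pi=\eta/(1+7/n)\ge\eta-4/n$ and $\mathrm{OPT}\le e^{-d^2/10n}$. The dimension $N_1$ and the norm of $\Psi$ are both $2^{O(d\log^3n)}$.

It remains to turn the target into a majority. Round the coefficients of $8N_1\Psi$ to the nearest integers. Each value changes by at most $N_1/2$, while $|8N_1\Psi|\ge2N_1$ on the support of $D^*$. So no sign changes there.

The integer weights have a bound $B=2^{O(d\log^3n)}$ that does not depend on $s$. Repeat every coordinate $B$ times. A weight $w$ is then realized by giving $|w|$ of the copies weight $\mathrm{sign}(w)$ and the rest weight $0$. Take $N=BN_1$. ∎

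## 4 Discussion

Under LPN, the best error achievable for Massart halfspaces in polynomial time is $\eta\pm o(1)$, already for Boolean majorities. The reduction uses two features of LPN. Decryption is usually a low-degree polynomial, and short parities of the key can be encrypted without knowing the key.

Two questions remain. First, our sharp bound uses $d\ge n^{0.9}$, whereas Theorem 1.4 needs only $d\approx\sqrt n$. Does the threshold $\eta$ follow from $2^{n^{0.51}}$-hardness of LPN? Second, here as in [DKMR22], the distribution of the unlabeled examples depends on the secret. Can the same conclusion be derived from LPN for one fixed, public marginal?

## References

- [ABFR94] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
- [ACPS09] B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO 2009.
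- [App11] B. Applebaum. Key-dependent message security: generic amplification and completeness. EUROCRYPT 2011.
- [Bea91] D. Beaver. Efficient multiparty protocols using circuit randomization. CRYPTO 1991.
- [BKW03] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.
- [CKMY20] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. NeurIPS 2020.
- [Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
- [DGT19] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.
- [DK22] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT 2022.
- [DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.
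- [DKRS22] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for learning single neurons with Massart noise. arXiv:2210.09949.
- [GKW15] R. Gay, I. Kerenidis, H. Wee. Communication complexity of conditional disclosure of secrets and attribute-based encryption. CRYPTO 2015.
- [IK00] Y. Ishai, E. Kushilevitz. Randomizing polynomials. FOCS 2000.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- [Lyu05] V. Lyubashevsky. The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. RANDOM 2005.
- [NT22] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT 2022.
- [Tie23] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.

## Appendix A: Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.4

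The vector $\Phi$ has $r\binom{n+5}{\le4d}$ entries. This gives the bounds on $N$ and the running time once we fix $\ell=O(p^2)$ below.

**Null Hypothesis Analysis.** The matrix $\xi$ is uniform and independent of $y$. Condition on $\xi$, $y$ and the dealer's coins. The bits $b_c$ and the coordinates of $a_c$ in $S_c$ are still uniform and independent, and Step 3 shifts them by constants. So the ciphertexts are uniform and independent of $y$.

**Alternative Hypothesis Analysis.** Fix $s$, and let $\rho'\ge\rho$ be the bias. For $c$ in the block of a digit $\mathsf m$,
$$\tilde b_c+\langle\tilde a_c,s\rangle=\mathsf m+e_c .$$
For unused $c$, the same holds with $\mathsf m=0$. The conditioning argument above shows that the joint law has the following description:

- The vectors $\tilde a_c$ are uniform and independent of $y$.
- Given these vectors and $y$, the shares have law $P$ or $Q$, according to $y$.
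- The noise vector $e$ is independent of all of these.

Condition $e$ on the event that, in every block, the average of $(-1)^{e_c}$ is within $\rho'/n$ of $\rho'$. By Hoeffding's inequality, this changes the distribution by at most $2r\,e^{-R\rho^2/2n^2}\le e^{-n}$. After the conditioning, the example and $s$ determine $W$ by a majority vote in each block. Examples are thus in bijection with triples $(\tilde a,W,e)$, and
$$\Pr[y=-1\mid\mathbf x]=\frac{\pi Q(W)}{\pi Q(W)+(1-\pi)P(W)}.\tag{6}$$

Next, consider the atypical $\xi$ for which the first alternative of (c) fails. Relabel as $+1$ all examples with such a $\xi$ and $\mathrm{Dec}>0$. This changes the distribution by at most $e^{-n}$. Call the result $D^*$.

*The Massart condition.* Let $f=-1$ if $\xi$ is typical and $\mathrm{Dec}>0$, and let $f=+1$ otherwise. Where $f=-1$, the label is always $-1$, by (a). At relabeled points, the label is always $+1=f$. At all remaining points, (b) or (c) gives $Q(W)\le\Gamma P(W)$, so (6) is at most
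$$\frac{\pi\Gamma}{\pi\Gamma+1-\pi}=\frac{\eta}{\eta+1-\pi}\le\eta .$$
Thus $D^*$ is $\eta$-Massart for $f$. By (d), the error of $f$ is at most $\pi\delta$.

*The function $f$ is a halfspace.* Let $\bar a$ and $\bar s$ be the restrictions of $\tilde a_c$ and $s$ to $[n]\setminus S_c$. Over the integers,
$$2\langle\bar a,\bar s\rangle=|\bar a|+|\bar s|-\tfrac12(n-|S_c|-t_c),$$
where $|\bar a|$ and $|\bar s|$ are Hamming weights. For fixed $s$, the parity of $\langle\bar a,\bar s\rangle$ is therefore determined by $t_c$ and $|\bar a|\bmod4$.

For each residue, interpolate $(-1)^{\langle\bar a,\bar s\rangle}$ as a function of $t_c$ on $\{-d,\dots,d\}$, using the value $0$ at impossible nodes. Combine the four interpolants using the residue indicators. Then multiply by $(-1)^{\tilde b_c}\prod_{i\in S_c:\,s_i=1}(-1)^{\tilde a_{c,i}}$. The result $h_c$ has degree at most $2d+p+2\le4d$, so it is linear in $\Phi$. It equals $(-1)^{\mathsf m+e_c}$ whenever $|t_c|\le d$. By Lagrange's formula, its norm is $n^{O(d)}$.

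Suppose that $\xi$ is typical. The average of $h_c/\rho'$ over a block is then within $1/n$ of $(-1)^{\mathsf m}$. The polynomial $\psi(u)=(3u-u^3)/2$ maps a number within $\varepsilon\le1$ of $\pm1$ to a number within $2\varepsilon^2$ of the same sign. After $j$ applications of $\psi$, the error is at most $(2/n)^{2^j}$. This is below $2^{-5k-4}$ for some $j$ with $2^j=O(p)$, and the degree is then $3^j=O(p^2)$.

Reassemble these approximate digits into approximate shares $\widehat W_i$. Then $|\widehat W_i-W_i|\le2^{-4k-4}$ and $|\widehat W_i|,|W_i|\le2^k$. The degree and norm bounds on $\mathrm{Dec}$ give
$$|\mathrm{Dec}(\widehat W,\xi)-\mathrm{Dec}(W,\xi)|\le2^k\cdot4\cdot2^{3k}\cdot2^{-4k-4}=\tfrac14 .$$

Let $V_c=\prod_{i=-d}^d(t_c-i)$, which is also linear in $\Phi$. Let $Z$ be the norm of $\mathrm{Dec}(\widehat W,\xi)$ as a polynomial in $\Phi$. Define
$$\Psi=\tfrac12-\mathrm{Dec}(\widehat W,\xi)+Z\sum_cV_c^2 .$$
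If $\xi$ is atypical, some $V_c$ is a nonzero integer, so $\Psi\ge1/2$. If $\xi$ is typical, all $V_c$ vanish. Since $\mathrm{Dec}(W,\xi)$ is an integer, $\Psi\le-1/4$ when it is positive, and $\Psi\ge1/4$ otherwise. Hence $\mathrm{sign}\,\Psi=f$ on the support of $D^*$.

The polynomial $\Psi$ has degree at most $\ell=4\cdot3^j+4p=O(p^2)$ in $\Phi$. As $\Phi$ contains the constant monomial, $\Psi$ is a linear form in $\Phi^{\otimes\ell}$. Submultiplicativity and $1/\rho'\le r$ bound its norm by $(rn^d)^{O(p^2)}$. ∎

### A.2 Proof of Lemma 3.7

*Part 1.* Suppose that $|t_c|>d$ for some $c\in I_{ab}$. Every term $t_{c'}^{2p}$ is nonnegative. By (1) and $d^2\ge n^{1.8}$,
$$F_{ab}\ge d^{2p}-H(pn)^p=d^{2p}-(pn^{1.75})^p\ge\Theta .$$
Flipping coordinate $b$ of $u_j$ changes $(Fu_j)_a$ by $2F_{ab}$ in absolute value. So $|(Fu_j)_a|\ge\Theta$ with probability at least $1/2$. Given this, the same argument for coordinate $a$ of $v_j$ shows that $|v_j^\top Fu_j|\ge\Theta$ with probability at least $1/2$. All $4n$ trials fail with probability at most $(3/4)^{4n}\le e^{-n}$.

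*Part 2.* For uniform $\xi$, the $t_c$ are independent sums of uniform signs. By (1), all of them satisfy $|t_c|\le d/2$, except with probability $2re^{-d^2/8n}$. Let $X_c=t_c^{2p}\,\mathbf 1[|t_c|\le d/2]$. Since $rn^{2p}=2^{O(\log^2n)}$ and $d^2/n\ge n^{0.8}$,
$$\sum_c|m_c-\mathbf EX_c|\le rn^{2p}\cdot2e^{-d^2/8n}\le1 .$$
Moreover, $0\le X_c\le2\cdot4^{-p}\,\Theta\le\Theta/n^{10}$. Using $\Theta^2\ge n^{3.6p}/4$, we also have
$$\sum_c\mathrm{Var}\,X_c\le r(2pn)^{2p}=(4p^2n^{3.35})^p\le\Theta^2/n^{10}.$$

Fix $u_j$ and $v_j$, which attach a fixed sign to each $c$. By Bernstein's inequality, $|\sum_c\pm(X_c-\mathbf EX_c)|\le\Theta/(2n^2)$, except with probability $2e^{-n^6/12}$.

If none of these exceptional events occurs, then $\xi$ is typical and $|v_j^\top Fu_j|\le\Theta/(2n^2)+1\le\Theta/n^2$ for every $j$. In that case, $q\le4\Theta^2/n^3\le\Theta^2/(2n)$. The total failure probability is at most
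$$2re^{-d^2/8n}+8ne^{-n^6/12}\le e^{-d^2/10n}.\qquad∎$$

### A.3 Proof of Lemma 3.8

Part 1 is immediate from (4).

For Part 2, if $q\le\Theta^2/(2n)$, then $Uq\le\Delta\Theta^2=\theta/2$ and $E<\Delta\le\theta/2$. So $\omega>0$. If $q\ge\Theta^2$, then $Uq>2\Delta\Theta^2=\theta$, so $\omega<0$.

For Part 3, we may assume that the left side is positive. Then $q\ge1$, by Part 2. An interval of $\Delta$ consecutive integers contains between $\Delta/q-1$ and $\Delta/q+1$ multiples of $q$, and $q/\Delta\le1/n$. Therefore
$$\Pr[\omega=z\mid y=-1]\le\frac{\Delta/q+1}{\Delta\cdot(1-1/n)M}\le\frac{1+1/n}{(1-1/n)Mq}\le\frac2M.\tag{7}$$

If $-\Delta<z\le0$, the case $U=0$ alone gives $\Pr[\omega=z\mid y=+1]\ge1/(n\Delta)=2/M$, and we are done.

Otherwise, $|z|\ge\Delta$. Since $z$ is attainable under $y=-1$, we also have $|z|\le Mq+\Delta-\theta\le Mq$. Every multiple of $q$ in $(|z|-\Delta,|z|]$ is thus of the form $Uq$ with $1\le U\le M$. It follows that
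$$\Pr[\omega=z\mid y=+1]\ge\Big(1-\frac1n\Big)\frac{\Delta/q-1}{\Delta M}\ge\frac{(1-1/n)^2}{Mq}.$$
By (7), the ratio is at most $(1+1/n)/(1-1/n)^3\le1+5/n$. ∎

## Appendix B: Putting Everything Together: Proofs of the Hardness Results

**Fact B.1.** *Consider the examples of Theorem 3.2 or Lemma 3.4. Suppose that a time-$T$ learner achieves error at most $\pi-\epsilon'$ on each of the Massart distributions described there, and that $T+n/\epsilon'^2\le2^n$. Then LPN can be distinguished with advantage $2/3-o(1)$ in time $\mathrm{poly}(T,N,1/\epsilon')$.*

*Proof.* Run the learner on generated examples, enforcing its time bounds. Test its hypothesis on $n/\epsilon'^2$ fresh examples, and accept if the empirical error is at most $\pi-\epsilon'/2$.

Under the null hypothesis, every hypothesis has error at least $\pi$, because $\pi<1/2$. So we accept with probability $o(1)$. Under the alternative, the examples are jointly within distance $2^n\cdot2e^{-n}=o(1)$ of Massart examples. So we accept with probability at least $2/3-o(1)$. ∎

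**Theorem B.2.** *Fix $\eta\in(0,1/2)$ and $\zeta\in(0,1)$. Consider distributions on $\{\pm1\}^N\times\{\pm1\}$ that are $\eta$-Massart for a majority of literals.*

1. *Under Assumption 2.1, no learner running in time $N^{\log^{\zeta/40}N}$ achieves error $\eta-1/\log N$ on all such distributions with $\mathrm{OPT}\le2^{-\log^{1-\zeta}N}$.*
2. *Under the strong form with constant $c$, no polynomial-time learner achieves this error on all such distributions with $\mathrm{OPT}\le N^{-1/(\log\log N)^{c+8}}$.*

*Proof.* In both parts, we apply Theorem 3.2 with $\rho=1-2\nu$ and a value of $d$ for which $\log N=o(n)$. Then $\eta-1/\log N\le\pi-1/n$, so Fact B.1 applies with $\epsilon'=1/n$.

For Part 1, take $d=2\lceil n^{1-\zeta/10}\rceil$. Then $\log N\le n^{1-\zeta/20}$, and
$$\mathrm{OPT}\le\exp(-n^{1-\zeta/5}/10)\le2^{-\log^{1-\zeta}N}.$$
The logarithm of the distinguisher's running time is $O(\log^{1+\zeta/40}N)=O(n^{1-\zeta/40})$. This contradicts the assumption.

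For Part 2, take $d=2\lceil n/\log^{c+4}n\rceil$. Then $\log N=O(n/\log^{c+1}n)$ and $\log\log N=\Theta(\log n)$. We have $\log(1/\mathrm{OPT})=\Omega(n/\log^{2c+8}n)$, which exceeds $\log N/(\log\log N)^{c+8}=O(n/\log^{2c+9}n)$. The distinguisher runs in time $\mathrm{poly}(N)<2^{n/\log^cn}$, again a contradiction. ∎

**Proof of Theorem 1.4.** Combine Lemmas 3.4 and 3.6. We obtain
$$\pi=\frac{\eta}{3nr},\qquad\mathrm{OPT}\le\pi\delta,\qquad\delta=2re^{-d^2/2n},\qquad\log N=O(\log r+d\log(n/d)).$$
If $\alpha\delta\le1/4$, the learner run with $\epsilon=\pi/4$ achieves error $\pi/2$. Since $n\le r\le N$, Fact B.1 then gives a distinguisher running in time $N^{O(C)}$, provided this is at most $2^n$.

*Part 1.* Take $\rho=1-2\nu$ and $d=\lceil4\sqrt{n\log n}\rceil$. Then $\delta\le n^{-6}$ and $\alpha\le\log N=O(\sqrt n\log^{3/2}n)$. The claim follows.

*Part 2.* We are given $m=Kn$ samples $(a_i,b_i)$. Produce each new sample by adding $h=\lceil6n/\log(K/4)\rceil$ of them, chosen independently with replacement.

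Under the alternative hypothesis, consider $u\in\mathbb F_2^n\setminus\{0\}$ and $u_0\in\mathbb F_2$. The quantity $\frac1m\sum_i(-1)^{\langle a_i,u\rangle+u_0e_i}$ is an average of independent uniform signs. By (1) and a union bound, all of these averages are at most $2/\sqrt K$ in absolute value, with probability $1-o(1)$. With probability $1-o(1)$, we also have $\frac1m\sum_i(-1)^{e_i}\ge1/2-\nu$.

Fix an input with both properties. The new samples are independent. Their noise has bias at least $\rho:=(1/2-\nu)^h$. Every Fourier coefficient of the new pair $(a,e)$ with $u\neq0$ is at most $(2/\sqrt K)^h\le2^{-3n}$ in absolute value. By Parseval and Cauchy–Schwarz, each new sample is within distance $2^{-2n}$ of an LPN sample with secret $s$ and bias at least $\rho$.

Under the null hypothesis, apply the same argument to $(a_i,b_i)$ and all $(u,u_0)\ne0$. It shows that each new sample is within $2^{-2n}$ of uniform.

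For this $\rho$, we have $\log r\le c_\nu n/\log K$, where $c_\nu$ depends only on $\nu$. Take
$$d=\Big\lceil n\sqrt{2(c_\nu+2)/\log K}\Big\rceil .$$
For $K_0$ large enough, $d\le n/4$, $r\le2^n$, and
$$\log N=O\big(n\log\log K/\sqrt{\log K}\big)\le n,\qquad\delta\le2\cdot2^{-2n/\log K}.$$
Thus $\alpha\le N^{1/\log K}\le2^{n/\log K}$, which gives $\alpha\delta\le1/4$.

If the running time $N^{O(C)}$ is at most $2^n$, the total error from simulating samples is $o(1)$, and the distinguisher succeeds. Otherwise, exhaustive search over $s$ already meets the claimed time bound. ∎
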